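# Limits of closed-form formulations for conic quadratic optimization with indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Gómez used nested square roots to describe the convex hull of a diagonal conic quadratic constraint with indicator variables and no upper bounds, and gave valid inequalities of the same kind for the bounded case. We determine how far this approach extends. With $n$ bounded variables, arbitrary positive bounds and constant term $\sigma$, the convex envelope has a closed form if and only if $n\le 2$, or $n=3$ and $\sigma=0$. For $\sigma>0$ and $n\ge3$, it cannot be written with radicals, exponentials, logarithms and roots of polynomials of degree less than $2^{n-1}F_n$, where $F_n$ is the $n$-th Fibonacci number. We also show that the worst-case ratio between the envelope and the bound given by all of Gómez's inequalities is $\Theta(\sqrt{\log n})$. It is $\Theta(n^{1/4})$ if only the separable ones are added to the original constraint.

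**Keywords** Conic quadratic optimization · Indicator variables · Convex envelopes · Galois groups

## 1 Introduction

Let $N=\{1,\dots,n\}$, $\sigma\ge0$ and $c\in\mathbb R^N_{>0}$. This paper concerns the mixed-integer set

$$Z_\sigma=\Big\{(x,y,t)\in\{0,1\}^N\times\mathbb R^N\times\mathbb R:\ \sqrt{\sigma^2+\|y\|^2}\le t,\ \ 0\le y_i\le c_ix_i\ \ \forall i\in N\Big\}.$$

It models the risk of a collection of independent, capacitated activities with fixed charges [5]. Dividing $y_i$ by $c_i$ gives the version with weights and unit bounds used in [12]. Its convex hull is the epigraph of a function $h$, the *convex envelope*, on the polytope

$$P=\{(x,y): 0\le y_i\le c_ix_i,\ x_i\le1\ \ \forall i\in N\}.$$

Several neighboring sets have explicit envelopes. If $y_i=c_ix_i$ for all $i$, the envelope is given by polymatroid inequalities [6]. Extensions cover additional unbounded variables without indicators [3, 16]. Piecewise formulas in the original variables are also known for rank-one quadratics [4] and bivariate quadratic sets [10] with indicators.

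Atamtürk and Jeon [5] showed that linear optimization over $Z_\sigma$ takes $O(n^2)$ operations, derived lifted inequalities, and left the convex hull open. Gómez [12] proved that, without upper bounds, the envelope is the maximum of $n!$ nested square roots. By applying these functions to blocks of variables, he obtained valid inequalities for $Z_\sigma$. They describe the hull when $n=2$ and $\sigma=0$, and they closed nearly all of the gap in his experiments over $Z_\sigma$ with up to 500 variables. It is therefore natural to ask whether a richer family of explicit inequalities is exact, and how much the existing family can miss.

We answer both questions.

1. For every $c$, the envelope has a closed form exactly when $n\le2$, or $n=3$ and $\sigma=0$. In all other cases, any formula must solve polynomial equations of degree exponential in $n$, even if radicals of all orders, exponentials and logarithms are allowed (Theorem 1).
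2. In the worst case, Gómez's inequalities underestimate $h$ by a factor $\Theta(\sqrt{\log n})$. Their separable members, together with the original constraint, underestimate it by a factor $\Theta(n^{1/4})$ (Theorem 2).

The first result rules out finite descriptions by closed-form inequalities $g(x,y)\le t$, the form used in [12]. It does not rule out extended formulations or infinite families of inequalities.

Section 2 derives a variational formula for $h$, solves the small cases, and identifies one piece of $h$ with a shortest path length. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 concludes.

**Notation** We write $[k]=\{1,\dots,k\}$ and $\nu(w)=\sqrt{\sigma^2+\|w\|^2}$, where $\|\cdot\|$ is the Euclidean norm. For a vector $w$, $w_S$ is the subvector indexed by $S$ and $w(S)$ is the sum of its entries. The symmetric and alternating groups are $\mathfrak S_d$ and $\mathfrak A_d$. Finally, $F_0=0$, $F_1=1$, $F_{k+1}=F_k+F_{k-1}$, and

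$$d_n=2^{n-1}F_n .$$

Thus $d_3=8$, $d_4=24$, $d_5=80$, and $d_n=\Theta((1+\sqrt5)^n)$.

## 2 Study of the set $Z_\sigma$

In this section the variables are indexed so that $x_1\ge\dots\ge x_n$. We set $x_0=1$, $x_{n+1}=0$ and $\lambda_k=x_k-x_{k+1}$.

### 2.1 The convex envelope

For $S\subseteq N$, let $Y_S=\{w:0\le w\le c,\ w_i=0\ \forall i\notin S\}$. The following formula is a routine consequence of submodularity [11, 18].

**Proposition 1** *For $(x,y)\in P$,*

$$h(x,y)=\min\Big\{\sum_{k=0}^n\lambda_k\nu(y^k):\ y^k\in Y_{[k]},\ \sum_{k=0}^n\lambda_ky^k=y\Big\}.\tag{1}$$

*Proof* Each feasible solution is a convex combination of points of $Z_\sigma$, so $h$ is at most the minimum.

For $b\in\mathbb R^N$, let $\phi_b(S)=\min_{w\in Y_S}\{\nu(w)-b'w\}$. Replacing two nonnegative vectors by their componentwise maximum and minimum preserves their sum and the sum of their squared norms, and moves the squared norms apart. Concavity of the square root then shows that $\phi_b$ is submodular. Hence the affine function $\sum_k(x_k-x_{k+1})\phi_b([k])$ is at most $\phi_b(S)$ at the incidence vector of any $S$. Therefore

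$$b'y+\sum_{k=0}^n(x_k-x_{k+1})\phi_b([k])\le t$$

is valid for $Z_\sigma$. The minimum in (1) is a closed convex function of $y$, so by conjugate duality it equals the supremum of this left-hand side over $b$. □

*Remark 1* Let $\sigma>0$ and $t_k=\nu(y^k)$. A feasible solution of (1) is optimal if, for some $b>0$,

$$y^k_i=\min\{c_i,\,b_it_k\}\qquad\text{for all } i\le k.\tag{2}$$

Indeed, $y^k$ then minimizes $\nu(w)-b'w$ over $Y_{[k]}$. If $y>0$ and all $\lambda_k>0$, the KKT conditions show that (2) is also necessary. □

*Remark 2* Let $\sigma=0$. The term $k=1$ in (1) is $\lambda_1y^1_1$, and $\nu$ is 1-Lipschitz. Moving mass of the first coordinate from $y^1$ to later vectors therefore never increases the cost. So some optimal solution has $\lambda_1y_1^1=\max\{0,y_1-c_1x_2\}$. In particular, if $y_1\ge c_1x_2$, then

$$h(x,y)=y_1-c_1+\tilde h(x_{N\setminus\{1\}},y_{N\setminus\{1\}}),\tag{3}$$

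where $\tilde h$ is the envelope for the variables $2,\dots,n$ with constant term $c_1$. □

### 2.2 The cases with few variables

**Proposition 2** *If $n\le2$, or if $n=3$ and $\sigma=0$, then $h$ is given by arithmetic operations, square roots and finitely many case distinctions.*

*Proof* For $a,\bar a,z\ge0$ and a compact interval $J$, let

$$\Lambda(a,\bar a,z,J)=\min_{u\in J}\Big\{\sqrt{a^2+(z-u)^2}+\sqrt{\bar a^2+u^2}\Big\}.$$

The minimum is attained at the point of $J$ nearest to $z\bar a/(a+\bar a)$, read as $0$ if $a=\bar a=0$. So $\Lambda$ has a formula of the required kind.

For $n=1$, (1) gives $h=\sigma\lambda_0+\sqrt{\sigma^2x_1^2+y_1^2}$. For $n=2$, it gives

$$h=\sigma\lambda_0+\Lambda\Big(\sigma\lambda_1,\ \sqrt{\sigma^2x_2^2+y_2^2},\ y_1,\ \big[\max\{0,y_1-c_1\lambda_1\},\min\{y_1,c_1x_2\}\big]\Big).$$

For $n=3$ and $\sigma=0$, let $w=(\min\{y_1,c_1x_2\},\,y_2)$ and $J_i=[\max\{0,w_i-c_i\lambda_2\},\min\{w_i,c_ix_3\}]$. By Remark 2,

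$$h=y_1-w_1+\min_{u\in J_1\times J_2}\Big\{\|w-u\|+\sqrt{\|u\|^2+y_3^2}\Big\}.$$

The point $u=w$ is an unconstrained minimizer and is not interior to the rectangle. By convexity, the minimum is attained on one of the four sides, and the minimum over each side is a value of $\Lambda$. □

### 2.3 A shortest path problem inside $\mathrm{conv}(Z_\sigma)$

For $\alpha\in\mathbb R^n_{>0}$ and $z\in\mathbb R^{n-1}$, define

$$\Phi_n(\alpha,z)=\min_{u_1,\dots,u_{n-1}\in\mathbb R}\ \sum_{k=1}^n\sqrt{\alpha_k^2+(z_{k-1}-u_{k-1})^2+u_k^2},\tag{4}$$

where $z_0=u_0=u_n=0$. This is the length of a shortest path between two points of $\mathbb R^3$ that visits $n-1$ horizontal lines in order, with consecutive lines perpendicular. The objective is coercive and has a positive definite Hessian. The minimizer is therefore unique and real-analytic in $(\alpha,z)$.

Let $\gamma_k=(\sigma^2+\sum_{i\le k-2}c_i^2)^{1/2}$, and set

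$$\alpha_k=\gamma_k\lambda_k,\quad z_k=y_k-c_kx_{k+2}\quad(1\le k<n),\qquad \alpha_n=\sqrt{\gamma_n^2x_n^2+y_n^2}.\tag{5}$$

**Proposition 3** *Let $\sigma>0$ and $n\ge3$. For every $c$, there is a nonempty open set $\mathcal U\subset P$ on which $x>0$, $\alpha>0$, $z>0$ and*

$$h(x,y)=\sigma(1-x_1)+\Phi_n(\alpha,z).$$

*Proof* Let $1>x_1>\dots>x_n>0$, and let $u$ solve (4). Define $y^0=0$, and define $y^1,\dots,y^n$ by

$$y_i^k=c_i\ \ (i\le k-2),\qquad y^k_{k-1}=\frac{z_{k-1}-u_{k-1}}{\lambda_k},\qquad y^k_k=\frac{u_k}{\lambda_k}\ \ (k<n),\qquad y^n_n=\frac{y_n}{\lambda_n},$$

with all other entries zero. Then $\sum_k\lambda_ky^k=y$, and the cost in (1) is $\sigma\lambda_0+\Phi_n(\alpha,z)$.

Put $t_k=\nu(y^k)$ and $b_k=y^k_k/t_k$. Stationarity in (4) says that $b_k=y_k^{k+1}/t_{k+1}$ for $k<n$. By Remark 1, the solution is feasible and optimal whenever

$$0<b_it_k<c_i\ \text{ for }k\in\{i,i+1\},\qquad b_it_k>c_i\ \text{ for }k\ge i+2\qquad(i,k\in N).\tag{6}$$

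These conditions are open in $(x,y)$ and imply $z>0$. It remains to find one point that satisfies them.

For $\theta\in(0,1]$, set $y^k_i=c_i$ for $i\le k-2$, $y^k_{k-1}=\theta c_{k-1}$ and $y^n_n=c_n/2$. For $k=n-1,\dots,1$, let $b_k=\theta c_k/t_{k+1}\in(0,1)$, and choose the unique $y^k_k>0$ with $y_k^k/\nu(y^k)=b_k$. These quantities are continuous in $\theta$. At $\theta=1$,

$$(1-b_k^2)t_k^2=\sigma^2+\sum_{i<k}c_i^2<(1-b_k^2)t_{k+1}^2 .$$

Hence, for some $\theta<1$, we have $t_k<\theta t_{k+1}$ for all $1\le k<n$. Since $b_it_{i+1}=\theta c_i$ for $i<n$ and $b_nt_n=c_n/2$, conditions (6) follow.

Take any $x$ as above and $y=\sum_k\lambda_ky^k$. Then $u_k=\lambda_ky^k_k$ is stationary in (4), so it is the minimizer, and $(x,y)$ is the required point. □

## 3 Closed forms for the bounded case

We adopt a generous notion of closed form, in the tradition of Liouville [15]. For a nonempty connected open set $U\subseteq\mathbb R^p$, let $\mathcal M(U)$ be the field of quotients of complex-valued real-analytic functions on $U$.

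**Definition 1** Let $D\ge1$. A function is *$D$-elementary on $U$* if it belongs to the last field of a chain $K_0\subseteq\dots\subseteq K_r\subseteq\mathcal M(U)$ of the following kind. The field $K_0$ consists of the rational functions with complex coefficients. Each $K_{j+1}$ equals $K_j(\theta)$, where $\theta$ is analytic and satisfies one of these conditions:

- (E1) $\theta$ is a root of a monic polynomial over $K_j$ of degree at most $D$;
- (E2) $\theta^m\in K_j$ for some integer $m\ge1$;
- (E3) $\theta=e^\eta$ for some analytic $\eta\in K_j$;
- (E4) $e^\theta\in K_j$.

A function on $P$ has a *closed form of order $D$* if every nonempty open subset of $P$ contains a set $U$ on which the function is $D$-elementary. A *closed form* is one of order 1. □

Finite formulas with maxima, minima and case distinctions are covered, because a comparison of analytic functions has a fixed outcome on a suitable smaller open set.

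We use two further properties. First, every $K_j$ is closed under partial differentiation. Second, a chain is specified by finitely many rational expressions, and we may shrink $U$ so that their denominators do not vanish. Its defining relations then survive the substitution of constants, or of analytic $D$-elementary functions, for the coordinates.

**Theorem 1 (Closed forms for $h$)** *Let $c\in\mathbb R^N_{>0}$.*

1. *If $n\le2$, or if $n=3$ and $\sigma=0$, then $h$ has a closed form.*
2. *If $\sigma>0$ and $n\ge3$, then $h$ has no closed form of order less than $d_n$.*
3. *If $\sigma=0$ and $n\ge4$, then $h$ has no closed form of order less than $d_{n-1}$.*

Closed forms of a given order are preserved by finite maxima, which gives the following consequence.

**Corollary 1** *In cases 2 and 3, $\mathrm{conv}(Z_\sigma)$ is not described by $(x,y)\in P$ and finitely many inequalities $g_j(x,y)\le t$ whose left-hand sides have closed forms of order less than $d_n$ and $d_{n-1}$, respectively.*

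A large algebraic degree would not suffice to prove the theorem, since $n$ nested square roots can already have degree $2^n$. We need to determine a Galois group.

### 3.1 A curve of degree $d_n$

The idea is that the last optimality condition of (4) intersects a fixed plane curve with a general line. We can then apply the following classical result; see [1, Chapter III, §1], and [13] for the equality of monodromy and Galois groups.

**Uniform position theorem** *If $G\in\mathbb C[A,B]$ is irreducible of degree $d$, then the polynomial $G(X,zX-a)$ has Galois group $\mathfrak S_d$ over the rational function field $\mathbb C(a,z)$.*

**Proposition 4** *Let $n\ge3$. Choose positive numbers $\alpha_1,z_1,\alpha_2,\dots,z_{n-2},\alpha_{n-1}$ in this order, each outside a certain finite set determined by its predecessors. Regard $\Phi_n$ as a function of $(\alpha_n,z_{n-1})\in\mathbb R^2_{>0}$. Then*

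$$A=\frac{\partial\Phi_n/\partial\alpha_n}{\partial\Phi_n/\partial z_{n-1}}$$

*is a root of a polynomial of degree $d_n$ over $\mathbb C(\alpha_n,z_{n-1})$ whose Galois group is $\mathfrak S_{d_n}$.*

*Proof* **Optimality conditions.** Let $Q_k=\alpha_k^2+(z_{k-1}-u_{k-1})^2$ and $T_k=\sqrt{Q_k+u_k^2}$. The minimizer of (4) satisfies $u_k/T_k=(z_k-u_k)/T_{k+1}$, so $0<u_k<z_k$. Inverting and squaring gives

$$\alpha_{k+1}^2+u_{k+1}^2=\Big(\frac{z_k}{u_k}-1\Big)^2Q_k,\qquad k=1,\dots,n-1.\tag{7}$$

The two partial derivatives in the statement are $\alpha_n/T_n$ and $(z_{n-1}-u_{n-1})/T_n$. Let $B=\sqrt{Q_{n-1}}$. Since $u_n=0$, the last equation of (7) yields

$$A=B/u_{n-1},\qquad B=z_{n-1}A-\alpha_n.\tag{8}$$

**A tower of curves.** Now treat $u_1$ as an indeterminate, and use the first $n-2$ equations of (7) to adjoin $u_2,\dots,u_{n-1}$. Let $L_k=\mathbb C(u_1,\dots,u_k)$, and let $C_k$ be the smooth projective curve with function field $L_k$.

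The degree of a function on a curve is its number of poles, counted with multiplicity. Degrees double on passing to a double cover. The degree of a product of two functions is the sum of their degrees if no zero of either is a pole of the other.

We prove by induction on $k\le n-1$ that:

- (a) $L_k=\mathbb C(Q_k,u_k)$;
- (b) on $C_k$, $\deg u_j=2^{k-1}F_j$ for $0\le j\le k$;
- (c) $Q_k$ and $u_k$ have no common zero on $C_k$, and $Q_k$ has a simple zero if $k\ge2$.

*Base case.* For $k=1$ the claims hold because $u_0=0$ and $Q_1=\alpha_1^2$ is a nonzero constant.

*Induction step.* By (b) and (c), the function $H=Q_k/u_k^2$ has a pole, so it is nonconstant. By (a), $u_k$ generates the finite extension $L_k$ of $\mathbb C(H)$. Choose $z_k$ so that

- $z_k$ is not the value of $u_k$ at a pole of $Q_k$, and
- $2z_k$ is not the sum of two conjugates of $u_k$ over $\mathbb C(H)$.

This excludes finitely many numbers. Let $R=(z_k/u_k-1)^2Q_k=(z_k-u_k)^2H$. By the first condition and (c),

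$$\deg R=2\deg u_k+2\deg u_{k-1}=2^kF_{k+1}\quad\text{on }C_k.\tag{9}$$

By the second condition, distinct conjugates of $u_k$ give distinct conjugates of $(z_k-u_k)^2$. Hence

$$L_k=\mathbb C\big(H,(z_k-u_k)^2\big).\tag{10}$$

Next, again excluding finitely many numbers, choose $\alpha_{k+1}$ so that

- $\alpha_{k+1}^2$ is a regular value of $R$, and
- $z_k\pm\sqrt{-1}\,\alpha_{k+1}$ are regular values of $u_k$, not attained at any point where $H\in\{-1,\infty\}$.

Then $R-\alpha_{k+1}^2$ has simple zeros, so it is not a square in $L_k$. Thus $u_{k+1}^2=R-\alpha_{k+1}^2$ defines a double cover $C_{k+1}\to C_k$, and (9) gives (b).

The zeros of $Q_{k+1}=\alpha_{k+1}^2+(z_k-u_k)^2$ on $C_k$ are simple. At each of them, $u_{k+1}^2=-\alpha_{k+1}^2(H+1)$ is finite and nonzero. The cover is therefore unramified there, which gives (c).

Finally, $\mathbb C(Q_{k+1},u_{k+1})$ contains $(z_k-u_k)^2$ and $R$, and hence $H$. So (10) gives (a), and the induction is complete.

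**The plane curve.** Since $n-1\ge2$, claim (c) shows that $B^2=Q_{n-1}$ defines a double cover $C$ of $C_{n-1}$. Put $A=B/u_{n-1}$. By (a), the function field of $C$ is $\mathbb C(A,B)$. Hence $(A,B)$ maps $C$ birationally onto an irreducible plane curve $G=0$, and $\deg G=\deg(zA-B)$ for all but finitely many numbers $z$.

Now $(zA-B)^2=(z/u_{n-1}-1)^2Q_{n-1}$. For all but finitely many $z$, the computation in (9) shows that this function has degree $2^{n-1}F_n$ on $C_{n-1}$, and thus twice that degree on $C$. It follows that $\deg G=d_n$.

Return to the minimizer of (4), viewed as a function of $(\alpha_n,z_{n-1})$. Its coordinate $u_1$ is nonconstant. Otherwise (7) would make $A$ and $B$ constant, contradicting (8). Each quadratic equation in the tower is irreducible over the preceding field, so the minimizer defines an embedding of the function field of $C$ into $\mathcal M(\mathbb R^2_{>0})$. Therefore $G(A,z_{n-1}A-\alpha_n)=0$, and the uniform position theorem completes the proof. □

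### 3.2 Nonexistence of closed forms

The next argument is classical; compare [15]. We include it for completeness.

**Proposition 5** *Let $p\in K_0[X]$ have degree $d\ge5$ and Galois group $\mathfrak S_d$. If $D<d$, then $p$ has no root that is $D$-elementary on $U$.*

*Proof* We show by induction that the Galois group of $p$ over each field $K_j$ of a chain contains $\mathfrak A_d$. Then $p$ remains irreducible.

Adjoining a transcendental $\theta$ does not change the group. Suppose that $\theta$ is algebraic of degree $m$ over $K_j$. Each partial derivative $\partial$ extends uniquely to the normal closure $L$ of $K_j(\theta)$ and commutes with its automorphisms over $K_j$.

In case (E3), the norm $\rho$ of $\theta$ satisfies $\partial\rho=m\rho\,\partial\eta$. So $\theta^m/\rho$ is constant, and (E2) holds. In case (E4), $\partial\theta\in K_j$, so the trace $\tau$ of $\theta$ satisfies $\partial\tau=m\,\partial\theta$, and $\theta\in K_j$.

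Thus $\mathrm{Gal}(L/K_j)$ is cyclic or has order at most $D!<d!/2$. It has neither $\mathfrak A_d$ nor $\mathfrak S_d$ as a quotient, so $p$ does not split over $L$. The group of $p$ over $L$ is then a nontrivial normal subgroup of its group over $K_j$, and hence contains $\mathfrak A_d$. The same holds over $K_{j+1}\subseteq L$. □

*Proof (of Theorem 1)* Part 1 is Proposition 2.

For part 2, suppose that $h$ is $D$-elementary on an open subset of the set $\mathcal U$ in Proposition 3, with $D<d_n$. The map $(x,y)\mapsto(\alpha,z,y_n)$ given by (5) has an analytic inverse: $x_n=\sqrt{\alpha_n^2-y_n^2}/\gamma_n$, and the other coordinates are then recovered linearly. Hence $\Phi_n$ is $D$-elementary on an open box in the coordinates $(\alpha,z,y_n)$.

After shrinking the box, fix $y_n$, and fix $\alpha_1,z_1,\dots,\alpha_{n-1}$ within their ranges as in Proposition 4. Then $\Phi_n$ is a $D$-elementary function of $(\alpha_n,z_{n-1})$ on a rectangle. So are its partial derivatives and their ratio $A$. This contradicts Propositions 4 and 5.

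For part 3, let $(x_{N\setminus\{1\}},y_{N\setminus\{1\}})$ range over the set $\mathcal U$ for $n-1$ variables and constant term $c_1$. Let $x_2<x_1<1$ and $c_1x_2<y_1<c_1x_1$. Identity (3) holds on this open set, so fixing $(x_1,y_1)$ reduces the claim to the argument for part 2. □

*Remark 3 (Exponential order suffices)* For $\sigma>0$, the envelope has a closed form of order $2\cdot12^n$. At an interior point of $P$ with distinct $x_i$, Remark 1 gives

$$t_k^2=\sigma^2+\sum_{i\le k}\min\{c_i,b_it_k\}^2,\qquad y_i=\sum_{k\ge i}\lambda_k\min\{c_i,b_it_k\},\qquad h=\sigma\lambda_0+\sum_{k\ge1}\lambda_kt_k .$$

Fix which argument attains each minimum. These become $n$ equations of degree at most 4, $n$ of degree at most 3, and one of degree 2. They have finitely many complex solutions for each $(x,b)$, so they define a variety of dimension at most $2n$. By the Bézout inequality [14], its projection onto $(x,y,h)$ lies in a hypersurface of degree at most $2\cdot12^n$. There are finitely many choices, so every open set contains a smaller one on which $h$ satisfies one such equation. The least possible order is therefore $2^{\Theta(n)}$. □

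### 3.3 Connections with previous work

Bajaj [7] showed that shortest paths among polyhedral obstacles in $\mathbb R^3$ are not solvable by radicals. Ardila, Owen and Sullivant [2] found the group $\mathfrak S_8$, by computer algebra, for paths across two skew edges of a cube. That is the geometry of (4) with $n=3$. Lower bounds on the degree of the roots needed in an exact computation were studied for graph drawing by Bannister et al. [8].

The degree count in Proposition 4 is related to the formula for matroid discriminants conjectured in [17] and proved in [9], which we do not use. The new ingredients here are the appearance of (4) in $\mathrm{conv}(Z_\sigma)$ for every $c$, and the determination of the Galois group for every $n\ge3$.

## 4 Strength of the valid inequalities

We first recall inequalities (14) of [12] in our scaling. For $a,r,v\ge0$, let

$$\psi(a,r,v)=\sqrt{(a+r)^2+v^2}-a .$$

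Take an ordered partition $N_1,\dots,N_m$ of $N$ and an order within each block. Put

$$s_l=\Big(\sigma^2+\sum_{i\in N_1\cup\dots\cup N_{l-1}}c_i^2\Big)^{1/2}.$$

Starting from $r=0$, replace $r$ by $\psi(s_lx_i,r,y_i)$ for each $i\in N_l$ in turn, and call the result $r_l(x,y)$. Gómez [12, Proposition 6] proved the validity of

$$\sigma+\sum_{l=1}^m r_l(x,y)\le t.\tag{11}$$

Let $g(x,y)$ be the largest left-hand side of (11). Let $g_1(x,y)$ be the maximum of $\nu(y)$ and the left-hand sides in which all blocks are singletons. These separable inequalities are (15) in [12], where they are shown to imply the first class of linear inequalities in [5].

Let $\kappa$ and $\kappa_1$ be the least constants such that $h\le\kappa g$ and $h\le\kappa_1g_1$ on $P$ for every $c\in\mathbb R^N_{>0}$.

**Theorem 2 (Worst-case strength)** *For every $\sigma\ge0$ and $n\ge2$,*

$$\sqrt{\tfrac12\lfloor\log_2(n+1)\rfloor}\le\kappa\le42\sqrt{\lceil\log_2n\rceil},\qquad\quad \lfloor\sqrt n\rfloor^{1/2}\le\kappa_1\le6n^{1/4}.$$

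We use (1) in the following form:

$$h(x,y)=\min\Big\{\int_0^1\nu(Y(\omega))\,d\omega:\ 0\le Y_i\le c_i\mathbf 1_{(0,x_i]}\ \ \forall i,\ \ \int_0^1Y(\omega)\,d\omega=y\Big\},\tag{12}$$

where $Y$ ranges over step functions. Each such $Y$ gives a convex combination of points of $Z_\sigma$, and the minimum is attained by taking $Y=y^k$ on $(x_{k+1},x_k]$.

### 4.1 Upper bounds

If $y=0$, then $h=g=g_1=\sigma$. So fix $(x,y)\in P$ with $N_+=\{i:y_i>0\}$ nonempty. For $i\in N_+$, define the finite, nonempty integer interval

$$I_i=\big\{j\in\mathbb Z_+:\ (2^{-j-1},2^{-j}]\cap[y_i/c_i,\,x_i]\ne\emptyset\big\}.$$

We bound both $h$ and (11) in terms of these intervals.

**Proposition 6** *Let $\mu_0,\mu_1,\ldots\ge0$ have finite sum $V$, with $\mu(I_i)>0$ for all $i\in N_+$. Then*

$$h(x,y)\le\sigma+2\Big(V\sum_{i\in N_+}\frac{y_i^2}{\mu(I_i)}\Big)^{1/2}.$$

*Proof* For $j\in I_i$, choose $\omega_{ij}\in(2^{-j-1},2^{-j}]\cap[y_i/c_i,x_i]$. Set $Y_i=0$ for $i\notin N_+$, and otherwise

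$$Y_i=\sum_{j\in I_i}\frac{\mu_j}{\mu(I_i)}\cdot\frac{y_i}{\omega_{ij}}\mathbf 1_{(0,\omega_{ij}]}.$$

Each $Y_i$ is a convex combination of functions satisfying the $i$-th constraints of (12), so $Y$ is feasible. The terms with index $j$ vanish outside $(0,2^{-j}]$ and are at most $2^{j+1}\mu_jy_i/\mu(I_i)$. The triangle inequality gives

$$\int_0^1\nu(Y)\le\sigma+2\sum_j\mu_j\Big(\sum_{i:\,j\in I_i}\frac{y_i^2}{\mu(I_i)^2}\Big)^{1/2},$$

and the Cauchy–Schwarz inequality finishes the proof. □

Call nonempty sets $N_1,\dots,N_q\subseteq N_+$ *separated* if $\max I_i<\min I_{i'}$ whenever $i\in N_l$, $i'\in N_{l'}$ and $l<l'$. Their *value* is $W=\sum_l\|y_{N_l}\|$.

**Proposition 7** *If the first $q$ blocks of (11) are separated and have value $W$, then its left-hand side is at least $(\sigma+W)/5$.*

*Proof* For $l\le q$, let $p_l=\min\bigcup_{i\in N_l}I_i$, $W_l=\|y_{N_l}\|$ and $a_l=2^{-p_l}s_l$. The integers $p_l$ are nonnegative and strictly increasing. For $i\in N_k$ with $k<q$, we have $y_i/c_i>2^{-\max I_i-1}\ge2^{-p_{k+1}}$. Hence $s_l\le\sigma+\sum_{k<l}2^{p_{k+1}}W_k$, and summing geometric series gives

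$$\sum_{l\le q}a_l\le2\sigma+2W.$$

The function $\psi$ is nonincreasing in $a$ and nondecreasing in $r$. Since $s_lx_i\le a_l$ for $i\in N_l$,

$$r_l\ge\sqrt{a_l^2+W_l^2}-a_l\ge\frac{12a_l+5W_l}{13}-a_l=\frac{5W_l-a_l}{13}.$$

The remaining blocks contribute nonnegative amounts. The left-hand side of (11) is therefore at least $(11\sigma+3W)/13\ge(\sigma+W)/5$. □

*Proof (of the upper bounds in Theorem 2)* Let $V_j$ be the largest value of a separated family whose intervals all lie in $\{0,\dots,j\}$. The empty family is allowed, and $V_{-1}=0$. Put $\mu_j=V_j-V_{j-1}$ and $V=\max_jV_j$. By Proposition 7, $\sigma+V\le5g$.

For an integer interval $J$, we may append the block $\{i:I_i\subseteq J\}$ to an optimal family lying to the left of $J$. Hence

$$\sum_{i:\,I_i\subseteq J}y_i^2\le\mu(J)^2.\tag{13}$$

In particular, $\mu(I_i)\ge y_i>0$.

Fix $\ell>0$, and consider the indices with $\ell<\mu(I_i)\le2\ell$. For each of them, the real interval $(V_{\min I_i-1},V_{\max I_i}]$ contains one of the at most $V/\ell$ multiples of $\ell$ in $(0,V]$. The intervals $I_i$ assigned to one multiple have a common element, so their union is an interval $J$ with $\mu(J)\le4\ell$. By (13), the indices under consideration contribute at most $(V/\ell)(4\ell)^2/\ell=16V$ to $\sum_iy_i^2/\mu(I_i)$.

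Apply this bound with $\ell=V/2^e$ for $e=1,\dots,\lceil\log_2n\rceil$. Each remaining index contributes at most $\mu(I_i)\le V/n$. Proposition 6 now gives

$$h\le\sigma+2V\sqrt{1+16\lceil\log_2n\rceil}\le42\sqrt{\lceil\log_2n\rceil}\;g.$$

For $g_1$, define $V_j$ using only separated families of singletons. The same reasoning gives $\sigma+V\le5g_1$ and $\mu(I_i)\ge y_i$. Therefore

$$\sum_i\frac{y_i^2}{\mu(I_i)}\le\sum_iy_i\le\sqrt n\,\|y\|\le\sqrt n\,g_1 .$$

Proposition 6 yields $h\le(1+2\sqrt5\,n^{1/4})g_1\le6n^{1/4}g_1$. □

### 4.2 Lower bounds

We now prescribe the intervals and construct an instance from them.

*Proof (of the lower bounds in Theorem 2)* Take nonempty integer intervals $I_1,\dots,I_n\subseteq[L]$ and a vector $y\ge0$. For large $M$, set

$$x_i=M^{-2\min I_i},\qquad c_i=M^{2\max I_i+1}.$$

Then $c_ix_i\ge M$, so $(x,y)\in P$. Scaling $(\sigma,c,y)$ by a positive number scales $h$, $g$ and $g_1$ equally. We may therefore assume that $\sigma=0$ or $\sigma=1/M$.

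*The envelope.* Suppose that $b\ge0$ satisfies $\sum_{i:\,k\in I_i}b_i^2\le1$ for all $k\in[L]$. Let $Y$ solve (12), and put $\Omega_k=(M^{-2k-2},M^{-2k}]$. The integral of $Y_i$ outside $\bigcup_{k\in I_i}\Omega_k$ is at most $c_iM^{-2\max I_i-2}=1/M$. On $\Omega_k$ we have $\nu(Y)\ge\sum_{i:\,k\in I_i}b_iY_i$. Thus

$$\liminf_{M\to\infty}h(x,y)\ge b'y.\tag{14}$$

*The inequalities.* Fix one of the finitely many inequalities (11). Call $i\in N_l$ *free* if $I_i$ lies strictly to the right of every interval in the earlier blocks. As $M\to\infty$, the product $s_lx_i$ tends to $0$ if $i$ is free and to infinity otherwise.

We have $\psi(0,r,v)=\sqrt{r^2+v^2}$ and $0\le\psi(a,r,v)-r\le v^2/(2a)$. So the left-hand side of (11) converges to

$$\sum_l\|y_{N_l^*}\|,\tag{15}$$

where $N_l^*$ is the set of free elements of $N_l$. For each nonempty $N_l^*$, let $J_l$ be the smallest interval containing all $I_i$ with $i\in N_l^*$. The intervals $J_l$ are pairwise disjoint.

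In the two examples below, unused variables receive $y_i=b_i=0$ and an arbitrary interval.

*Example for $\kappa$.* Let $p=\lfloor\log_2(n+1)\rfloor$ and $L=2^{p-1}$. Use the $2^p-1$ dyadic subintervals of $[L]$, with $y_i=|I_i|$ and $b_i=1/\sqrt p$. Each point of $[L]$ lies in $p$ of them, so (14) applies, with $b'y=L\sqrt p$. On the other hand, every interval $J$ satisfies

$$\sum_{i:\,I_i\subseteq J}y_i^2\le\sum_{e\ge0:\ 2^e\le|J|}2^e|J|\le2|J|^2 .$$

So (15) is at most $\sqrt2\sum_l|J_l|\le\sqrt2L$, and $\kappa\ge\sqrt{p/2}$.

*Example for $\kappa_1$.* Let $L=\lfloor\sqrt n\rfloor$. Use $L$ copies of each singleton $\{k\}\subseteq[L]$, with $y_i=1$ and $b_i=1/\sqrt L$. Then $b'y=L^{3/2}$ and $\nu(y)\to L$. When all blocks are singletons, the free intervals are disjoint, so (15) is at most $L$. Hence $\kappa_1\ge\sqrt L$. □

## 5 Conclusions

Upper bounds change the algebraic nature of the convex hull. Without them, nested square roots give the envelope in every dimension. With them, closed forms stop at two variables, or three when $\sigma=0$, and exact formulas require roots of exponential degree.

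Gómez's inequalities nevertheless approximate the envelope within $O(\sqrt{\log n})$, and this order is attained. The ratio $\Theta(n^{1/4})$ for their separable members shows that nesting gives a polynomial improvement in the worst case. These ratios measure bounds on $t$; they do not bound the fraction of the root gap closed for a particular objective. The leading constants in Theorem 2, and the exact base of the exponential between Theorem 1 and Remark 3, remain to be determined.
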